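# Multinomial fitted Q-iteration: Tree-based batch reinforcement learning with strong consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove the consistency of fitted Q-iteration (FQI) with trees that are regrown at every iteration on the same sample, a case for which no guarantee has been available since the method was proposed in 2005. If the trees have $o(n)$ leaves and greedy splits are mixed with bounded multinomial draws, FQI is strongly consistent for any number of iterations tending to infinity. This holds for every discounted Markov decision process with bounded states, bounded rewards and finitely many actions, under a coverage condition that no method can avoid. No continuity, Bellman completeness, bounded density ratio or mixing rate is required. In addition, we show that FQI with greedy depth-limited Extra-Trees is universally consistent at fixed horizons if and only if each node compares at most two candidate splits. With three or more candidates it can fail even when the optimal value function is additive, and we determine exactly how much randomization restores consistency.

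## 1. Introduction

Tree-based fitted Q-iteration [1] is a batch reinforcement learning algorithm that estimates the optimal action-value function by solving a sequence of regression problems with tree ensembles, usually Extra-Trees [2]. Because it is fast and needs little tuning, it is used in areas such as medical treatment [3] and reservoir control [4].

Its theory has not kept pace with its use. The responses in each iteration are computed from the previous forest, the splits are chosen from these responses, and the same observations then give the leaf values. The most basic question is consistency. Weak consistency means that the expected error vanishes as the sample grows, and strong consistency means that the error vanishes for almost every sample sequence.

Existing guarantees mostly require a regression method that either fixes its weights without looking at the responses [1,5–8] or minimizes an empirical loss over a function class [9,10]. A regrown forest does neither. To our knowledge, the consistency of discounted FQI with regrown forests has remained open.

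In this paper, we answer this question with the idea behind the data-driven multinomial random forest (DMRF) of Chen, Wang and Lei [11]. DMRF reuses one sample for splits and leaves, and it mixes greedy splits with softmax draws whose probabilities are bounded below. That lower bound holds whatever the responses are, so it survives the feedback in FQI. We call the resulting algorithm multinomial FQI (MFQI). We prove that it is strongly universally consistent, and then determine when the randomization can be removed.

## 2. Related work

Ernst et al. [1] proved that FQI converges on a given sample when the tree structures are frozen. The regression step is then an averager in the sense of Gordon [5]. Their best empirical results came from regrown trees, which this argument does not cover. Consistency is known for kernel, nearest neighbor and quantization methods under continuity assumptions on the process [6–8].

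Munos and Szepesvári [9] and Antos et al. [10] gave error bounds for methods based on loss minimization. These bounds involve finite concentrability coefficients and the ability of a class to approximate Bellman images of its own members. Xie and Jiang [12] need only that the class contains the optimal function, but they use bounded density ratios and a tournament over the class. The closest result for trees is by Ech-Chafiq et al. [13], on optimal stopping with a fixed finite horizon.

In supervised learning, Wang et al. [14] introduced a Bernoulli choice between greedy and random splits, and Bai et al. [15] introduced multinomial splits. Both use separate data for splits and leaves, as do the honest forests of [16,17]. DMRF [11] combines the two devices and replaces the separation by the theory of data-dependent partitions [18]. We borrow this design, but use none of the theorems of [11].

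For greedy trees, Blum et al. [19] proved consistency of Extra-Trees under an impurity decrease condition on the regression function. Klusowski and Tian [20] treated additive models by bounding a covariance with the gain of a split, and Lemma 3.5 uses their device. Biau et al. [21] showed that greedy splits can be distracted indefinitely by thin stripes, and Lemma 3.6 adapts that idea.

The rest of the paper is arranged as follows. Section 3 describes the algorithms and states the results, Section 4 discusses coverage and cost, and Section 5 concludes. All proofs are in the appendix.

## 3. The proposed MFQI algorithm

### 3.1 MFQI

Let $\mathcal S=[0,1]^d$ be the state space, $\mathcal A$ a finite action set, and $\gamma\in[0,1)$. A process is a Borel kernel $P(\cdot\mid s,a)$ that generates a bounded reward $R$ and a next state $S'\in\mathcal S\cup\{\dagger\}$, where $\dagger$ denotes termination. Fix $b>0$ with $|R|\le(1-\gamma)b$. Define

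$$V_Q(s)=\max_a Q(s,a),\qquad V_Q(\dagger)=0,\qquad (\mathcal TQ)(s,a)=E[R+\gamma V_Q(S')\mid s,a].$$

Let $Q^*$ be the bounded fixed point of $\mathcal T$, and let $Q_t^*=\mathcal T^t0$. Then $|Q^*|\le b$ and $|Q_t^*-Q^*|\le b\gamma^t$.

#### 3.1.1 Training transitions

The dataset $D_n$ consists of transitions $Z_i=(S_i,A_i,R_i,S_i')$, $i\le n$. Let $Z=(S,A,R,S')$ be a generic transition, with $(S,A)\sim\mu$ and $(R,S')\sim P(\cdot\mid S,A)$. Write $\mu_a=\mu(\cdot\times\{a\})$, and let $\nu$ be the law of $S'$ restricted to $\mathcal S$.

**Definition 3.1:** The sample is *regular* if it is adapted to a filtration $(\mathcal F_i)$ such that, with probability 1,

$$\lim_{w\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Delta_{i,w}=0,\qquad 
\Delta_{i,w}=\sup_F\Big|\frac1w\sum_{l=1}^w\Pr(Z_{i+l}\in F\mid\mathcal F_i)-\Pr(Z\in F)\Big|.$$

It has *coverage* if $\nu$ is absolutely continuous with respect to every $\mu_a$.

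Three standard kinds of sample are regular.

- For an i.i.d. sample, $\Delta_{i,w}=0$.
- For a stationary $\beta$-mixing sample, the ergodic theorem bounds the inner limit by $w^{-1}\sum_{l\le w}\beta(l)$.
- For one trajectory of a stationary policy with a positive Harris recurrent state chain, the Cesàro averages of the transition laws converge in total variation from every state. Time averages of bounded functions also converge almost surely [22, Chapters 13 and 17]. Dominated convergence then gives regularity.

In the last case, coverage is automatic if the policy gives every action positive probability.

#### 3.1.2 Split point training

A split $(j,\theta)$ divides a node $v$ with $N_v$ training points into two nonempty children, $\{x_j\le\theta\}$ and $\{x_j>\theta\}$. Let $\alpha$ be the fraction of points sent left, and let $\operatorname{Var}_v$ and $\operatorname{Cov}_v$ be empirical moments in $v$. The *gain* of the split is the reduction in the variance of the responses $y$:

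$$G_v(j,\theta)=\alpha(1-\alpha)(\bar y_{\rm left}-\bar y_{\rm right})^2\ \ge\ 4\operatorname{Cov}_v(y,1\{x_j>\theta\})^2.\tag{1}$$

Fix $0\le B<\infty$. A *multinomial draw* among options with gains $g_1,\dots,g_m$ chooses option $i$ with probability proportional to

$$\exp\Big(B\,\frac{g_i-\min g}{\max g-\min g}\Big),\qquad 0/0=0.$$

Each option has probability at least $e^{-B}/m$.

Call a split *admissible* if both children have at least $k_n\ge1$ points. For each coordinate, MFQI lists the values in the node that are admissible thresholds, with multiplicity. If all lists are empty, the node is a leaf. Otherwise it draws $K$ of the coordinates with nonempty lists uniformly, or takes all of them if there are fewer. It then proceeds in one of two ways:

① With probability $p<1$, it takes the listed split of largest gain on these coordinates.

② Otherwise, it chooses a coordinate by a multinomial draw on the coordinates' best gains, and a threshold by a multinomial draw within that coordinate's list.

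We assume $k_n\to\infty$ and $k_n/n\to0$. The proofs use only the following properties.

**Definition 3.2:** A tree-growing rule is *exploring* if there are positive integers $L_n,h_n,k_n$ and numbers $c_n\in(0,1]$ with

$$L_n/n\to0,\qquad k_n2^{h_n}\le n,\qquad c_nh_n\to\infty,$$

such that the following hold for large $n$, every training set of at most $n$ points, and all responses.

i) The tree has at most $L_n$ leaves.

ii) Every node of depth less than $h_n$ that has an admissible split is split.

iii) At such a node $v$, let $\Theta$ be any Borel set of admissible thresholds on any coordinate $j$. Given the splits at smaller depths, the chosen split lies in $\{j\}\times\Theta$ with probability at least $c_nH_{v,j}(\Theta)$. Here $H_{v,j}$ is either the empirical law of $x_j$ in $v$, or the uniform law between its minimum and maximum in $v$.

The MFQI rule is exploring, with $L_n=\lfloor n/k_n\rfloor$, $h_n=\lfloor\log_2(n/k_n)\rfloor$ and $c_n=(1-p)e^{-2B}/d$.

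#### 3.1.3 Leaf value determination

A leaf predicts the mean response of the training points in it, and a tree with no training points predicts 0. The number of trees $M=M_n\ge1$ is arbitrary, and the sampling probability $q\in(0,1]$ is fixed.

---

**Algorithm 1** FQI with regrown trees

1. **Input:** $D_n$, a tree-growing rule, $M$, $q$, and the number of iterations $T$.
2. Set $\hat Q_0=0$.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Set $y_i=R_i+\gamma V_{\hat Q_{t-1}}(S_i')$ for all $i$.
5. &emsp;**for** $a\in\mathcal A$ and $m=1,\dots,M$, with fresh randomness, **do**
6. &emsp;&emsp;Keep each $i$ with $A_i=a$ independently with probability $q$.
7. &emsp;&emsp;Grow a tree on the kept pairs $(S_i,y_i)$, and call its prediction $f_{t,a,m}$.
8. &emsp;Set $\hat Q_t(s,a)=M^{-1}\sum_m f_{t,a,m}(s)$.
9. **Return:** $\hat Q_T$ and a policy $\hat\pi$ that is greedy for it.

---

All responses and predictions lie in $[-b,b]$.

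#### 3.1.4 Strong consistency proof of MFQI

Let $E_n$ denote expectation over the randomness of the algorithm, given $D_n$.

**Definition 3.3:** The algorithm is *strongly consistent* if, for every sequence $T_n\to\infty$,

$$E_n\int|\hat Q_{T_n}-Q^*|\,d\mu\to0\quad\text{with probability 1}.$$

It is *strongly consistent at fixed horizons* if $E_n\int|\hat Q_t-Q_t^*|\,d\mu\to0$ with probability 1 for each fixed $t$. Either property is *universal* if it holds for every process and every regular sample with coverage.

We first control all partitions at once. Let $\mathcal U_L$ be the class of unions of leaves of a tree with at most $L$ leaves. Let $\mathcal G_n$ be the class of functions $g:\mathcal S\to[-b,b]$ that are constant on the leaves of a tree with at most $L_n$ leaves, and put $g(\dagger)=0$.

**Lemma 3.1:** Let $\rho$ be a Borel measure on $\mathcal S$ of mass at most 1, and let $0<\varepsilon\le1$. There are at most $(131d/\varepsilon)^L$ pairs of Borel sets $U^-\subset U^+$ with $\rho(U^+\setminus U^-)\le\varepsilon$ such that each $U\in\mathcal U_L$ satisfies $U^-\subset U\subset U^+$ for one of the pairs.

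**Lemma 3.2:** Assume that the sample is regular and $L_n/n\to0$. Let $\psi(z,u)$ be bounded, measurable, and Lipschitz in $u\in[-b,b]$ uniformly in $z$. Let $X$ denote either $S$ or $S'$, and let $\omega_i$ be i.i.d. Bernoulli($q$) variables independent of the sample. With probability 1,

$$E_n\sup_{g\in\mathcal G_n}\Big|\frac1{qn}\sum_{i=1}^n\omega_i\psi(Z_i,g(X_i))-E\psi(Z,g(X))\Big|\to0.$$

Unlike the VC dimension bound of [23], the entropy in Lemma 3.1 has no factor $\log L$, which is why $L_n=o(n)$ suffices. Uniform laws without mixing rates, for a fixed class, go back to [24].

Next we control the size of the leaves. For a tree with training indices $I$, put $\langle x,y\rangle=n^{-1}\sum_{i\in I}x_iy_i$, with corresponding norms $\|\cdot\|_1\le\|\cdot\|_2$. Identify a function $\varphi$ with the vector $(\varphi(S_i))_{i\in I}$. Let $\Pi$ average a vector within leaves, and put

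$$W(\varphi)=\|\varphi-\Pi\varphi\|_2^2.$$

**Lemma 3.3:** For an exploring rule, any training set, any responses and any $\kappa$-Lipschitz $\varphi$,

$$EW(\varphi)\le\kappa^2d\,\big(20/(c_nh_n)\big)^{1/4}.$$

The remaining difficulty is that $\mathcal T$ contracts the supremum norm, while these lemmas control only average errors. One iteration can multiply an average error by an unbounded factor. We therefore follow only the part of the error that exceeds a level $\lambda\ge0$. For measurable $Q$ with $|Q|\le b$, put $f_{0,a,m}=0$ and

$$\mathcal E_t(Q,\lambda)=\sum_a\frac1M\sum_m\int\big(|f_{t,a,m}-Q(\cdot,a)|-\lambda\big)_+d\mu_a,$$

$$\mathcal D_t(Q,\lambda)=\frac1n\sum_{i=1}^n\big(|V_{\hat Q_t}(S_i')-V_Q(S_i')|-\lambda\big)_+ .$$

**Lemma 3.4:** Assume that the sample is regular with coverage, and that all trees have at most $L_n=o(n)$ leaves. Fix $Q$, $\lambda$, $C>0$ and bounded measurable functions $\varphi_a$. Let $W_{t,a}$ denote $W$ for the tree $f_{t,a,1}$. Then

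$$\mathcal D_t(Q,\lambda)\le C\,\mathcal E_t(Q,\lambda)+2b\sum_a\nu\Big(\frac{d\nu}{d\mu_a}>C\Big)+o(1),\tag{2}$$

$$qE_n\mathcal E_{t+1}(\mathcal TQ,\gamma\lambda)\le\sum_a\Big[E_n\mathcal D_t(Q,\lambda)+2\int|\mathcal TQ(\cdot,a)-\varphi_a|\,d\mu_a+\sqrt{E_nW_{t+1,a}(\varphi_a)}\Big]+o(1).\tag{3}$$

The $o(1)$ terms are functions of $D_n$ that do not depend on $t$ and tend to 0 with probability 1.

Lemma 3.4 shows that an error which is negligible above level $\lambda$ is negligible above level $\gamma\lambda$ one iteration later. It is therefore enough to analyze a bounded number of final iterations, however many came before.

**Theorem 3.1:** With any exploring rule, and in particular for MFQI, Algorithm 1 is universally strongly consistent, and universally strongly consistent at fixed horizons. For every regular sample with coverage, with probability 1,

$$\limsup_{n\to\infty}\ \sup_{t\ge T}E_n\int|\hat Q_t-Q^*|\,d\mu\le2b\gamma^T\quad\text{for all }T.\tag{4}$$

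Moreover, let $T_n\to\infty$, and let $\rho$ be an initial law that is absolutely continuous with respect to every $\mu_a$. The value $V^{\hat\pi}$ of the returned policy satisfies $E_n\int(V_{Q^*}-V^{\hat\pi})\,d\rho\to0$ with probability 1.

### 3.2 Extra-Trees FQI

We now ask whether the multinomial draw is needed for the trees that are usually used in FQI.

#### 3.2.1 Extra-Trees FQI algorithm

Fix $K\ge1$ and sequences with $h_n\to\infty$, $L_n=2^{h_n}=o(n)$ and $k_n2^{h_n}\le n$. A node is a leaf if it has depth $h_n$, has fewer than $k_n$ points, or has only identical states.

At any other node, let $d'$ be the number of nonconstant coordinates. Draw $K'=\min(K,d')$ of them uniformly without replacement. For each, draw an independent threshold uniformly between its minimum and maximum in the node. With probability $p_n$, take the candidate of largest gain, breaking ties at random. Otherwise, make a multinomial draw among the candidates.

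The case $p_n=1$ is the Extra-Trees rule of [1,2] with a depth limit. That rule also stops at nodes with constant responses, which does not change the predictions.

#### 3.2.2 Consistency proof of Extra-Trees FQI

With two candidates, a greedy choice can persistently avoid at most one coordinate. Any signal along that coordinate then becomes visible to a single split.

**Lemma 3.5:** Let $\varphi$ be Lipschitz with $|\varphi|\le b$. Assume that $\min(K,d)\le2$, or that $\varphi$ is additive (a sum of functions of one coordinate each). For any training set and any responses with $|y|\le b$,

$$EW(\varphi)\le C_0h_n^{-1/2}+|\langle y-\varphi,\varphi\rangle|+\sup_{g\in\mathcal G_n}|\langle y-\varphi,g\rangle|,$$

where $C_0$ depends only on $b$, $d$ and $\varphi$.

With three candidates, two coordinates can be avoided together. Consider an i.i.d. sample with one action. For convenience, rescale $x_2,x_3$ to $[-1,1]$. Under $\mu$, let all coordinates after the third be 0, and let $x_1,x_2,x_3$ be independent with

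$$\Pr(x_1=0)=\tfrac12,\qquad\Pr(x_1=2^{-l})=\frac1{2l(l+1)}\quad(l\ge1),\qquad x_2,x_3\text{ uniform on }\{-1,0,1\}.$$

The reward is

$$R=1\{x_1>0\}+r(x_2,x_3),\qquad r(x_2,x_3)=x_2+x_3-\tfrac32\operatorname{sgn}(x_2+x_3),\qquad\operatorname{sgn}(0)=0.\tag{5}$$

**Lemma 3.6:** Let $\min(K,d)\ge3$, and grow a tree as in Algorithm 1 with responses (5). For large $n$, with probability at least $p_n^{h_n}-\exp(-n^{1/9})$, the set $\{x_1=0\}$ lies in a single leaf, and the value of that leaf is at least $-1/4$.

**Theorem 3.2:** Extra-Trees FQI is universally strongly consistent at fixed horizons if and only if $\min(K,d)\le2$ or $(1-p_n)h_n\to\infty$. More precisely:

i) If $\min(K,d)=1$ or $(1-p_n)h_n\to\infty$, all conclusions of Theorem 3.1 hold.

ii) If $\min(K,d)=2$, it is universally strongly consistent at fixed horizons for every sequence $p_n$.

iii) In all other cases, there is a process and an i.i.d. sample with coverage such that $Q_t^*=Q^*$ for all $t\ge1$, and $\limsup_n\inf_{t\ge1}E\int|\hat Q_t-Q^*|\,d\mu>0$.

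The next result is specific to reinforcement learning: FQI can fail even when its forest is able to learn $Q^*$.

**Theorem 3.3:** Let $p_n=1$, $\min(K,d)\ge3$ and $\gamma\ge3/4$. There is a process with the additive optimal function $Q^*=1\{x_1>0\}+x_2+x_3$, and an i.i.d. sample with coverage, such that with probability tending to 1,

$$\int|\hat Q_t-Q^*|\,d\mu\ge4/9\quad\text{for all }t\text{ with }tM\le\exp(n^{1/10}).$$

The same forest, trained on the responses $Q^*(S_i)$, is strongly consistent for $Q^*$.

## 4. Discussion

### 4.1 Coverage analysis

The coverage assumption cannot be weakened, because without it the data do not determine $Q^*$.

**Proposition 4.1:** Let $\gamma>0$, and suppose that coverage fails for a process and a law $\mu$. Then there is another process with bounded rewards that gives the same law of $Z$ and has a different optimal function in $L^1(\mu)$.

### 4.2 Computational complexity analysis

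For the trees of Section 3.2, the ranges and candidate gains at a node cost $O(dN_v)$, and the multinomial draw adds $O(K')$. Including the computation of responses, $T$ iterations cost $O(TM(d+|\mathcal A|)nh_n)$ for every choice of $p_n$. If $h_n$ is of order $\log n$, any exploration probability with $(1-p_n)\log n\to\infty$ gives consistency. The proportion of nongreedy splits can therefore tend to zero.

## 5. Conclusions and future works

The contributions of this paper can be summarized in three points:

① FQI with regrown, exploring trees is universally strongly consistent for every diverging number of iterations. One trajectory suffices, and the coverage assumption is necessary.

② FQI with greedy depth-limited Extra-Trees is universally consistent at fixed horizons exactly when at most two candidates are compared. With more candidates, the exact condition on the randomization is $(1-p_n)h_n\to\infty$.

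③ The ability of a greedy forest to learn $Q^*$ by regression does not make FQI consistent.

Our results give no convergence rates and do not cover fully grown trees. For two purely greedy candidates, Theorem 3.2 bounds the limiting error after $t$ iterations by $b\gamma^t$, but does not decide consistency along every sequence $T_n\to\infty$. These questions remain for future work.

# Appendix

**The proof of Lemma 3.1:**

Put $\delta=\varepsilon/L$. Given a tree, we assign to each node $v$ a subset $C_v$ of its cell, starting with $\mathcal S$ at the root. Suppose that $v$ is split at $(j,\theta)$. Define

$$F(u)=\rho(C_v\cap\{x_j\le u\}),\qquad\theta_k=\inf\{u:F(u)\ge k\delta\},\qquad i=\lfloor F(\theta)/\delta\rfloor,$$

where $\theta_0=-\infty$ and $\inf\emptyset=\infty$. Right continuity of $F$ gives $\theta_i\le\theta<\theta_{i+1}$. Set

$$C_{\rm left}=C_v\cap\{x_j\le\theta_i\},\qquad C_{\rm right}=C_v\cap\{x_j\ge\theta_{i+1}\},$$

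and discard the rest of $C_v$. We have

$$i\delta\le\rho(C_{\rm left})<(i+1)\delta,\qquad\rho(C_v\cap\{x_j<\theta_{i+1}\})\le(i+1)\delta,$$

so the discarded mass is at most $\delta$.

For a union $U$ of leaves, let $U^-$ be the union of the corresponding sets $C_v$. Let $U^+$ be $U^-$ together with all discarded sets. Then $U^-\subset U\subset U^+$ and $\rho(U^+\setminus U^-)\le\varepsilon$.

It remains to count the pairs. Put $i_v=\lfloor\rho(C_v)/\delta\rfloor$. At each internal node,

$$i_{\rm left}=i,\qquad i_v-i_{\rm left}-i_{\rm right}\in\{0,1,2\}.$$

The integers at the leaves and one ternary digit per internal node therefore determine all $i_v$. Together with the shape and the split coordinates, these determine all $C_v$, from the root downward.

The leaf integers have sum at most $L/\varepsilon$, so they can be chosen in at most $\binom{\lfloor L/\varepsilon\rfloor+L}{L}\le(2e/\varepsilon)^L$ ways. For $l$ leaves, the shape, coordinates, digits and selected leaves give at most $(4\cdot d\cdot3)^{l-1}2^l$ choices. The sum over $l\le L$ is at most $(24d)^L$, and $48e<131$. □

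**The proof of Lemma 3.2:**

Rational thresholds and values give the same supremum, so it is measurable. Round the values of $g$ to a finite grid. The resulting error is uniformly small by the Lipschitz condition, and each level set of the rounded function belongs to $\mathcal U_{L_n}$. By linearity, it suffices to treat the functions

$$\xi(Z)1\{X\in U\},\qquad U\in\mathcal U_{L_n},$$

for one fixed $\xi$ with $0\le\xi\le1$. The contribution of $X=\dagger$ is a fixed function of $Z$, which is the special case $X=S$, $U=\mathcal S$.

Apply Lemma 3.1 to the law of $X$ on $\mathcal S$. Up to an error $\varepsilon$, we may replace the supremum by a maximum over a deterministic family $\mathcal H_n$ of $[0,1]$-valued functions, with $\log|\mathcal H_n|=o(n)$. Hoeffding's maximal inequality gives

$$E_n\max_{f\in\mathcal H_n}\Big|\frac1{qn}\sum_i(\omega_i-q)f(Z_i)\Big|\le\frac1q\sqrt{\frac{\log(2|\mathcal H_n|)}{2n}}\to0.$$

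Only the unweighted averages remain. Fix $w$. For $1\le l\le w$,

$$f(Z_{i+l})-E[f(Z_{i+l})\mid\mathcal F_i]=\sum_{k=1}^l\big(E[f(Z_{i+l})\mid\mathcal F_{i+k}]-E[f(Z_{i+l})\mid\mathcal F_{i+k-1}]\big).$$

For fixed $(l,k)$, the terms indexed by $i$ are martingale differences bounded by 1. By Azuma's inequality, the probability that any of their sums over $i\le n$ exceeds $n\varepsilon/w$ in absolute value is at most

$$2w^2|\mathcal H_n|\exp\big(-n\varepsilon^2/(2w^2)\big),$$

which is summable in $n$. Shifting the indices by $l$ changes an average by at most $w/n$. Averaging over $l$, we obtain with probability 1, for all large $n$,

$$\max_{f\in\mathcal H_n}\Big|\frac1n\sum_if(Z_i)-Ef(Z)\Big|\le\varepsilon+\frac wn+\frac1n\sum_i\Delta_{i,w}.$$

Let $n\to\infty$, then $w\to\infty$, and then $\varepsilon\to0$. □

**The proof of Lemma 3.3:**

Fix a coordinate $j$ and a node $v$. Let $x,x'$ be independent draws of $x_j$ from the points of $v$, with mean $\bar x$ and variance $\sigma_v^2$. Put

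$$\chi(\theta)=\operatorname{Cov}(x,1\{x>\theta\})=E[(\bar x-x)1\{x\le\theta\}]\ge0.$$

The integral of $\chi$ over the range of $x$ is $\sigma_v^2$. For the uniform law, this gives $\int\chi\,dH_{v,j}\ge\sigma_v^2\ge\sigma_v^4/8$. For the empirical law, we use $(\bar x-x')_+\le1\{x'<\bar x\}$ and symmetry:

$$\int\chi\,dH_{v,j}\ge E[(\bar x-x)_+(\bar x-x')_+1\{x\le x'\}]\ge\tfrac12\big(E(\bar x-x)_+\big)^2=\tfrac18\big(E|x-\bar x|\big)^2\ge\sigma_v^4/8.$$

Apply (1) with $x_j$ as the response. In both cases, the reduction in the variance of $x_j$ has mean at least $\sigma_v^8/16$ under $H_{v,j}$. An inadmissible threshold reduces this variance by at most $k_n/N_v$.

No split increases the average variance. Hence, at a node of depth less than $h=h_n$, the rule reduces the variance of $x_j$ in expectation by at least

$$c_n\big(\sigma_v^8/16-k_n/N_v\big).$$

This also holds for a leaf of depth less than $h$. Such a leaf has no admissible split, so the expression is nonpositive.

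Let $\mathcal P_l$ consist of the nodes of depth $l$ and the leaves of smaller depth. It has at most $2^l$ cells. Put $\Gamma_l=\sum_{v\in\mathcal P_l}(N_v/n)\sigma_v^2$. This sequence is nonincreasing, and $\Gamma_0\le1/4$. By Jensen's inequality, for $l<h$,

$$E(\Gamma_l-\Gamma_{l+1})\ge c_n\big(E\Gamma_h^4/16-k_n2^l/n\big).$$

Summing over $l<h$ and using $k_n2^h\le n$ gives $1/4\ge c_n(hE\Gamma_h^4/16-1)$. Therefore $E\Gamma_h\le(20/(c_nh))^{1/4}$.

Finally, $\operatorname{Var}_v(\varphi)\le\kappa^2\sum_j\operatorname{Var}_v(x_j)$, and splits below depth $h$ cannot increase $W(\varphi)$. □

**The proof of Lemma 3.4:**

By convexity, for $s\in\mathcal S$,

$$\big(|V_{\hat Q_t}(s)-V_Q(s)|-\lambda\big)_+\le\sum_a\frac1M\sum_m\big(|f_{t,a,m}(s)-Q(s,a)|-\lambda\big)_+ .$$

Every $f_{t,a,m}$ belongs to $\mathcal G_n$. Lemma 3.2, with $q=1$ and $X=S'$, replaces the average of each term over the nonterminal next states by its integral under $\nu$. Any function $u$ with $0\le u\le2b$ satisfies

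$$\int u\,d\nu\le C\int u\,d\mu_a+2b\,\nu(d\nu/d\mu_a>C).\tag{6}$$

This proves (2).

For (3), consider one tree $f=f_{t+1,a,m}$. Put

$$F=\mathcal TQ(\cdot,a),\qquad\zeta_i=R_i+\gamma V_Q(S_i')-F(S_i),\qquad e_i=V_{\hat Q_t}(S_i')-V_Q(S_i').$$

The responses are

$$y=F+\zeta+\gamma e,\tag{7}$$

and $f=\Pi y$ at the training points. Jensen's inequality in each leaf gives

$$(|f-F|-\gamma\lambda)_+\le|\Pi\zeta|+|\Pi F-F|+\gamma\,\Pi(|e|-\lambda)_+ .$$

Sum over the training points, divide by $n$, and apply $E_n$. We bound the four terms in turn.

i) By Lemma 3.2 with $\psi(Z,u)=1\{A=a\}(|u-F(S)|-\gamma\lambda)_+$, the left side equals $qE_n\int(|f-F|-\gamma\lambda)_+d\mu_a+o(1)$.

ii) For $\psi(Z,u)=1\{A=a\}(R+\gamma V_Q(S')-F(S))u$, we have $E\psi(Z,g(S))=0$ for every $g$. Lemma 3.2 gives

$$E_n\sup_{g\in\mathcal G_n}|\langle\zeta,g\rangle|\to0.\tag{8}$$

Taking $g=b\operatorname{sgn}(\Pi\zeta)$ shows that $E_n\|\Pi\zeta\|_1=o(1)$.

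iii) We have $\|\Pi F-F\|_1\le2\|F-\varphi_a\|_1+\sqrt{W(\varphi_a)}$. Lemma 3.2, applied to a fixed function, gives $\|F-\varphi_a\|_1\le\int|F-\varphi_a|\,d\mu_a+o(1)$.

iv) Since $\Pi$ preserves sums, the last term is at most $E_n\mathcal D_t(Q,\lambda)$.

None of the suprema used here involves $\hat Q_t$, so the remainders do not depend on $t$. The $M$ trees have the same conditional law. Averaging over $m$ and summing over $a$ proves (3). □

**The proof of Theorem 3.1:**

Put $\lambda_T=2b\gamma^T$. We show by induction on $T$ that, with probability 1,

$$\sup_{t\ge T}E_n\mathcal E_t(Q^*,\lambda_T)\to0.\tag{9}$$

For $T=0$, the left side is zero. Assume (9) for $T$. Letting $n\to\infty$ and then $C\to\infty$ in (2), we get $\sup_{t\ge T}E_n\mathcal D_t(Q^*,\lambda_T)\to0$.

Lipschitz functions are dense in $L^1(\mu_a)$, so we can choose Lipschitz $\varphi_a$ within $\varepsilon$ of $Q^*(\cdot,a)$. Lemma 3.3 holds for all responses, so $\sup_tE_nW_{t+1,a}(\varphi_a)\to0$. Since $\mathcal TQ^*=Q^*$, inequality (3) gives

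$$\limsup_n\sup_{t\ge T+1}E_n\mathcal E_t(Q^*,\lambda_{T+1})\le2|\mathcal A|\varepsilon/q.$$

Letting $\varepsilon\to0$ along a sequence completes the induction. Only countably many null sets have been excluded.

Since $\int|\hat Q_t-Q^*|\,d\mu\le\lambda_T+\mathcal E_t(Q^*,\lambda_T)$, we obtain (4) and strong consistency. The same induction with $Q=Q_t^*$ and $\lambda=0$, starting from $\mathcal E_0(Q_0^*,0)=0$, gives consistency at fixed horizons.

For the policy, put $u(s)=\max_a|\hat Q_{T_n}(s,a)-Q^*(s,a)|$. Define finite measures on $\mathcal S$ by

$$\rho_0=\rho,\qquad\rho_{l+1}(F)=\sum_a\int P(S'\in F\mid s,a)\,\rho_l(ds).$$

Under any policy, the law of the state at time $l$, restricted to $\mathcal S$, is at most $\rho_l$. If $\rho_l\ll\mu_a$ for all $a$, then $\rho_{l+1}\ll\nu$. By coverage and induction, $\rho_l\ll\mu_a$ for all $l$ and $a$. Inequality (6), with $\rho_l$ in place of $\nu$, then gives $E_n\int u\,d\rho_l\to0$ for each $l$.

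Since $\hat\pi$ is greedy, $V_{Q^*}(s)-Q^*(s,\hat\pi(s))\le2u(s)$. Expanding the Bellman equation of $\hat\pi$ for $N$ steps yields

$$0\le\int(V_{Q^*}-V^{\hat\pi})\,d\rho\le2\sum_{l<N}\gamma^l\int u\,d\rho_l+2b\gamma^N.$$

Apply $E_n$, let $n\to\infty$, and then let $N\to\infty$. □

**The proof of Lemma 3.5:**

Write $h=h_n$, and let $\kappa$ be the Lipschitz constant of $\varphi$. Let $\Pi_l$ average over the partition $\mathcal P_l$ from the proof of Lemma 3.3. For each $l<h$,

$$W(\varphi)\le\langle\varphi,\varphi-\Pi_l\varphi\rangle=\sum_{v\in\mathcal P_l}\frac{N_v}n\operatorname{Cov}_v(y,\varphi)-\langle y-\varphi,\varphi\rangle+\langle y-\varphi,\Pi_l\varphi\rangle.$$

Since $\Pi_l\varphi\in\mathcal G_n$, it suffices to bound the expectation of the first sum, averaged over $l<h$, by $C_0h^{-1/2}$.

Leaves with identical states contribute zero. Leaves with fewer than $k_n$ points contribute at most $h^{-1}\sum_{l<h}b^2k_n2^l/n\le b^2/h$. For the internal nodes, write

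$$\operatorname{Av}(z)=\frac1hE\sum_{v\text{ internal}}\frac{N_v}nz_v.$$

The total weight is at most 1, so $\operatorname{Av}(\sqrt z)\le\sqrt{\operatorname{Av}(z)}$.

Let $\bar G_v$ be the expected gain of the split chosen at $v$. The weighted gains telescope, so $\operatorname{Av}(\bar G)\le b^2/h$. A nonconstant coordinate $j$ is a candidate with probability $K'/d'$, and a best candidate is chosen with probability at least $1/K'$. Hence, for the uniform law $H_{v,j}$,

$$\int G_v(j,\theta)\,H_{v,j}(d\theta)\le d\,\bar G_v.$$

If $\chi$ is a $\kappa$-Lipschitz function of one variable, (1) now gives

$$|\operatorname{Cov}_v(y,\chi(x_j))|=\Big|\int\chi'(\theta)\operatorname{Cov}_v(y,1\{x_j>\theta\})\,d\theta\Big|\le\frac\kappa2\sqrt{d\,\bar G_v}.\tag{10}$$

Summing over $j$ and applying $\operatorname{Av}$ proves the additive case.

Now let $\min(K,d)\le2$. Let $\ell_j(v)$ be the length of the range of $x_j$ in $v$, and let $s_v$ be the second largest of these lengths (zero if $d=1$). Freeze all coordinates except the longest at their values at one point of the node. This changes $\varphi$ by at most $\kappa\sqrt d\,s_v$, so (10) gives

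$$|\operatorname{Cov}_v(y,\varphi)|\le\frac\kappa2\sqrt{d\,\bar G_v}+b\kappa\sqrt d\,s_v.$$

Fix $j<j'$ with $\ell_j\ell_{j'}>0$. There are at most two candidates. With probability at least $1/(4d^2)$, all of them use coordinates in $\{j,j'\}$ and have thresholds in the middle halves of their ranges. Whichever is chosen, $\ell_j\ell_{j'}$ is then multiplied by at most $3/4$ in both children. The product never increases, so

$$\operatorname{Av}(\ell_j\ell_{j'})\le\frac1h\sum_{l\ge0}\Big(1-\frac1{16d^2}\Big)^l=\frac{16d^2}h.$$

Since $s_v^2\le\sum_{j<j'}\ell_j\ell_{j'}$, we get $\operatorname{Av}(s)\le\sqrt{8d^4/h}$, which completes the proof. □

**The proof of Lemma 3.6:**

On $\{-1,0,1\}^2$ we have $|r|\le1/2$, and every row and column of $r$ sums to zero. Put $\mathcal N_l=\{x_1\le2^{-l}\}$. Conditionally on $\mathcal N_l$, the reward has mean $1/(l+1)$. It is uncorrelated with every function of $x_2$ alone and with every function of $x_3$ alone.

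Let $J=\lfloor n^{1/8}\rfloor$. Divide each of the sets $\mathcal N_1,\dots,\mathcal N_{J+1}$ and $\{x_1=0\}$ into nine parts according to $(x_2,x_3)$. By Hoeffding's inequality, except with probability $18(J+2)\exp(-2q^2n^{1/3})$, the number of training points in every part, divided by $qn$, is within $n^{-1/3}$ of the probability of that part.

Work on this event, with $n$ large. Consider a node that contains exactly the training points in $\mathcal N_l$, where $l\le J$. The root is such a node, with $l=1$.

i) The node has at least $qn/3\ge k_n$ points and exactly three nonconstant coordinates, so all three are candidates. The range of $x_1$ is $[0,2^{-l}]$, because the atom $2^{-l}$ has probability at least $n^{-1/4}/4$.

ii) Its empirical moments of $R$ and of indicators in $x_2,x_3$ are within $O(n^{-1/3})$ of their population values. Every split on $x_2$ or $x_3$ therefore has gain $O(n^{-2/3})$.

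iii) A split on $x_1$ at $\theta\in[2^{-J},2^{-l})$ has left child $\mathcal N_{l'}$, where $l'=\lceil\log_2(1/\theta)\rceil\ge2$. This child has mean response at most $1/3+o(1)$ and contains a fraction at least $1/2-o(1)$ of the node. The right child contains the atom $2^{-l}$, and all its responses are at least $1/2$. By (1), the gain is at least a positive constant times $n^{-1/4}$.

Thus a greedy choice splits $x_1$ whenever the candidate threshold on $x_1$ is at least $2^{-J}$.

Draw in advance the $h_n$ Bernoulli choices and uniform variables used along the leftmost path. All these choices are greedy with probability $p_n^{h_n}$. The increments $l'-l$ are independent geometric variables with parameter $1/2$. The index passes $J$ within $h_n$ steps only if some increment exceeds $(J-1)/h_n$, which has probability at most $h_n2^{1-(J-1)/h_n}$.

Since $h_n\le\log_2n$, the two exceptional probabilities sum to at most $\exp(-n^{1/9})$ for large $n$. If neither exception occurs and all choices are greedy, the leftmost leaf contains $\{x_1=0\}$. Its training points are those of some $\mathcal N_l$ with $l\le J$, so its value is at least $-O(n^{-1/3})\ge-1/4$. □

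**The proof of Theorem 3.2:**

i) A nonconstant coordinate is drawn with probability $K'/d'$. Whatever the thresholds are, its candidate is then chosen with probability at least $(1-p_n)e^{-B}/K'$. The rule is therefore exploring with $c_n=(1-p_n)e^{-B}/d$ if $(1-p_n)h_n\to\infty$. If $\min(K,d)=1$, there is only one candidate, and we can take $c_n=1/d$. Theorem 3.1 applies in both cases.

ii) We show by induction on $t$ that $E_n\mathcal E_t(Q_t^*,0)\to0$ with probability 1. The case $t=0$ is immediate. Assume the claim for $t$. By (2), $E_n\mathcal D_t(Q_t^*,0)\to0$.

Fix $a$ and put $F=Q_{t+1}^*(\cdot,a)$. Choose a Lipschitz $\varphi$ with $|\varphi|\le b$ and $\int|F-\varphi|\,d\mu_a\le\varepsilon$. By (7) with $Q=Q_t^*$, every $g\in\mathcal G_n\cup\{\varphi\}$ satisfies

$$|\langle y-\varphi,g\rangle|\le b\|F-\varphi\|_1+|\langle\zeta,g\rangle|+b\,\mathcal D_t(Q_t^*,0).$$

The supremum of the middle term vanishes in $E_n$-mean, by (8) for $\mathcal G_n$ and by Lemma 3.2 for the single function $\varphi$. Lemma 3.5 therefore gives $\limsup_nE_nW_{t+1,a}(\varphi)\le2b\varepsilon$. By (3),

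$$\limsup_nE_n\mathcal E_{t+1}(Q_{t+1}^*,0)\le|\mathcal A|\big(2\varepsilon+\sqrt{2b\varepsilon}\big)/q.$$

Letting $\varepsilon\to0$ completes the induction.

iii) Use the reward (5), and let every transition terminate. Coverage holds, the responses are $R_i$ in every iteration, and $Q_t^*=Q^*=R$ for $t\ge1$.

The state $(0,-1,-1)$ has probability $1/18$ and reward $-1/2$, the smallest possible response. Every tree predicts at least $-1/2$ there. On the event of Lemma 3.6, it predicts at least $-1/4$. Hence, for all $M$ and $t\ge1$,

$$E\int|\hat Q_t-Q^*|\,d\mu\ge\frac{p_n^{h_n}-\exp(-n^{1/9})}{72}.$$

Along a subsequence on which $(1-p_n)h_n$ is bounded, $p_n^{h_n}$ is bounded away from zero. By bounded convergence, strong consistency fails as well. □

**The proof of Theorem 3.3:**

Use the reward (5), and put $\sigma=\operatorname{sgn}(x_2+x_3)$. Let the next state be $(0,\sigma,\sigma)$ with probability $3/(4\gamma)$, and $(0,0,0)$ otherwise. All next states are atoms of $\mu$, so coverage holds. For $Q=1\{x_1>0\}+x_2+x_3$,

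$$\mathcal TQ=R+\gamma\cdot\frac3{4\gamma}\cdot2\sigma=Q.$$

Thus $Q^*=Q$.

Suppose that $\hat Q_t$ is constant on $\{x_1=0\}$, as $\hat Q_0$ is. The next responses are then $R_i$ plus a common constant. Adding a constant changes no gain, so the next trees have the same splits as trees grown on $R_i$ with the same randomness. If each of them satisfies the conclusion of Lemma 3.6, $\hat Q_{t+1}$ is also constant on $\{x_1=0\}$.

By a union bound, this persists for all $t$ with $tM\le\exp(n^{1/10})$, except with probability $\exp(n^{1/10}-n^{1/9})\to0$. Since 0 is a median of $x_2+x_3$, any function that is constant on $\{x_1=0\}$ has error at least

$$\tfrac12E|x_2+x_3|=4/9.$$

Finally, regression on $Q^*(S_i)$ is the first iteration for the process with reward $Q^*$ and immediate termination. The additive Lipschitz functions $\min(1,Nx_1)+x_2+x_3$ converge to $Q^*$ in $L^1(\mu)$ as $N\to\infty$. The proof of Theorem 3.2 ii), using the additive case of Lemma 3.5, gives strong consistency. □

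**The proof of Proposition 4.1:**

Choose an action $a$ and a Borel set $F$ with $\mu_a(F)=0<\nu(F)$. On $F\times\{a\}$, change the process so that it pays $b+1$ and terminates. The law of $Z$ is unchanged.

The new Bellman operator satisfies $\tilde{\mathcal T}Q^*\ge Q^*$, so its fixed point satisfies $\tilde Q^*\ge Q^*$. Moreover, $V_{\tilde Q^*}\ge V_{Q^*}+1$ on $F$. The two kernels agree $\mu$-almost everywhere, and therefore

$$\int(\tilde Q^*-Q^*)\,d\mu=\gamma\int(V_{\tilde Q^*}-V_{Q^*})\,d\nu\ge\gamma\,\nu(F)>0.$$

□
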